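# The Gaussian lossy Gray-Wyner network with overlapping group channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** One encoder describes $L$ equicorrelated Gaussian sources of equal variance to $L$ receivers. Each receiver reconstructs its own source, all to the same mean-squared error. Besides the common and private channels, every group of $r$ receivers shares a channel, for one fixed $r$. We determine the exact trade-off between the distortion, the common rate, the sum-rate of the group channels and the sum-rate of the private channels, for all $2\le r\le L$ and every nondegenerate correlation. For $L=3$ and $r=2$, this is the three-receiver network with all seven channels. For $L=2$, it reduces to the theorem of Sula and Gastpar. The optimum is attained by Gaussian codebooks with binning, and the converse rests on an extremal inequality for nested auxiliary random variables.

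**Index Terms.** Gray-Wyner network, group channels, binning, extremal inequality.

## I. Introduction

The network of Gray and Wyner [1] serves two receivers through one common and two private channels. For a Gaussian pair with equal variances and equal mean-squared errors, Sula and Gastpar [2] found the least common rate for a given private sum-rate. Yu [3] later obtained the whole region for a Gaussian pair. Two receivers with vector sources are studied in [4], and second-order asymptotics in [5]. Many receivers with only common and private channels are considered in [6], [7].

With three or more receivers, a channel may also serve a proper subset of them. These subsets overlap in cycles, and the single-letter characterization of [1] no longer applies. Achievable regions for such networks were given in [8]. A mirror-image problem, in which each of many encoders observes a subset of equicorrelated sources, was studied in [9]. We know of no earlier exact solution of a Gaussian Gray-Wyner network with cyclically overlapping groups.

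This paper extends the theorem of [2] to $L$ equicorrelated sources and adds a class of channels shared by groups of one size $r$. As in [2], the distortions are equal and the channels of a class are counted by their sum-rate. The answer is explicit up to one scalar equation.

The proof builds on several earlier ideas. Conditioning the messages on a noisy version of the source is due to Ozarow [10], and was combined with subset entropy inequalities in [11]. Binning correlated descriptions follows [12]. Our extremal inequality is proved by Gaussian interpolation of Fisher information, as in [13], [14]. The additional step is to couple what each receiver knows with what all receivers know.

## II. The Gray-Wyner Network with Group Channels

Fix integers $2\le r\le L$. Let $\mathcal G$ be a family of $r$-element subsets of $\{1,\dots,L\}$, called groups, such that every pair of receivers lies in the same positive number of groups. The main example is the family of all $r$-element subsets. Let $\mathcal G_k$ be the set of groups containing $k$. By counting, all $\mathcal G_k$ have the same size $m$, each pair lies in $m(r-1)/(L-1)$ groups, and $r|\mathcal G|=Lm$.

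The encoder observes $n$ independent copies of $\mathbf X=(X_1,\dots,X_L)$. It produces finite-valued messages $M_c$, $(M_S)_{S\in\mathcal G}$ and $M_1,\dots,M_L$. Receiver $k$ estimates the $k$-th source from $M_c$, $(M_S)_{S\in\mathcal G_k}$ and $M_k$. The rate of a message is the logarithm of its alphabet size divided by $n$.

### A. Notation

Logarithms are natural, and $\log^+x=\max(\log x,0)$. The all-one vector is $\mathbf 1$, and $\bar X=\frac1L\sum_kX_k$. We write $K(x,y)$ for the $L\times L$ matrix with eigenvalue $x$ on $\mathbf 1$ and eigenvalue $y$ on $\mathbf 1^\perp$. For an index set $T$, $A_T=(A_i)_{i\in T}$. In converse arguments, $X_k$ stands for the whole block in $\mathbb R^n$.

## III. The Gaussian lossy Gray-Wyner Network with Group Channels

**Definition 1.** The distortion-rate function $\mathrm D(R_c,R_g,R_u)$ is the infimum of all $\Delta$ with the following property. For every $\epsilon>0$, some code has common rate at most $R_c+\epsilon$, group sum-rate at most $R_g+\epsilon$, private sum-rate at most $R_u+\epsilon$, and per-letter mean-squared error at most $\Delta+\epsilon$ at every receiver.

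Let the sources have pairwise correlation coefficient $\rho$, and put
$$\lambda=1+(L-1)\rho,\qquad \mu=1-\rho,\qquad \lambda_c=\lambda e^{-2R_c},\qquad \bar z=\mu-\frac{(L-r)(\lambda_c-\mu)}{L(r-1)}.$$
For a parameter $p\ge0$, let
$$z=\mu-\frac{L-r}{L-1}\,p,\qquad t=z+rp,\qquad \eta=\frac{\lambda_c-t}{L}.\tag{1}$$
Whenever $z>0$ and $\eta\ge0$, define
$$R_*(p)=\frac{L}{2r}\log\Big(1+\frac{r^2p\eta}{t^2}\Big)+\frac12\log\frac{t\mu^{L-1}}{z^L},\qquad D_*(p)=z+\frac{z^2\eta}{t^2+r^2p\eta}.\tag{2}$$

**Theorem 1.** Let $X_1,\dots,X_L$ be jointly Gaussian with mean zero, variance $\sigma^2$ and pairwise correlation coefficient $\rho\in(-\frac1{L-1},1)$. Let $R_c,R_g,R_u\ge0$.

(a) Suppose that $\lambda_c>\mu$ and $(\lambda_c\mu^{L-1}e^{-2R_g})^{1/L}>\bar z$. Then $R_*(p)=R_g$ has a solution $p\ge 0$ with $z,\eta>0$, and for any such solution
$$\mathrm D(R_c,R_g,R_u)=\sigma^2D_*(p)\,e^{-2R_u/L}.$$

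(b) Suppose that $\mu':=\mu e^{-2(R_c+R_g)/(L-1)}>\lambda$. Then
$$\mathrm D(R_c,R_g,R_u)=\sigma^2\,\frac{\lambda+(L-1)\mu'}{L}\,e^{-2R_u/L}.$$

(c) In all other cases,
$$\mathrm D(R_c,R_g,R_u)=\sigma^2(\lambda\mu^{L-1})^{1/L}e^{-2(R_c+R_g+R_u)/L}.$$

Case (a) requires $\rho>0$ and case (b) requires $\rho<0$. Section IV contains the proof.

*Remark 1.* Take $L=2$, $\rho>0$, $R_g=0$ and $R_u=\alpha$. Then $p=0$, and (a) reads $2\Delta e^{\alpha}/\sigma^2=1-\rho+(1+\rho)e^{-2R_c}$. Together with (c), this is [2, Theorem 1]. Case (b) gives the same formula with $|\rho|$ in place of $\rho$. The new content of Theorem 1 is the case $R_g>0$, $r<L$.

*Remark 2.* Consider the network with a channel for each of the $2^L-1$ nonempty sets of receivers, and let $r<L$. Enlarging the audience of a message never hurts. Hence Theorem 1 gives the exact trade-off between the sum-rates of the channels of size one, of sizes $2,\dots,r$, and of sizes above $r$. For $L=3$ this separates all channel sizes. For $\rho\le0$, the formula shows that pair channels are as good as the common channel, so the trade-off between all sizes is settled for every $L$.

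*Remark 3.* The answer does not depend on $\mathcal G$. For $L=7$ and $r=3$, the seven lines of the Fano plane do as well as all 35 triples.

The theorem also gives the least common rate at which the network needs no more total rate than a single joint decoder.

**Corollary 2.** Let $\sigma^2=1$, $\rho>0$, $r<L$, $0<\Delta\le\mu$ and $\gamma=r(L-1)/(L-r)$. Among the triples that attain $\Delta$ with total rate $\frac12\log(\lambda\mu^{L-1}/\Delta^L)$, the smallest common rate is
$$\frac12\log^+\frac{\lambda}{\Delta+\gamma(\mu-\Delta)}.$$

The proof is in Appendix C. Without group channels, the corresponding value is Wyner's common information $\frac12\log(\lambda/\mu)$, see [6].

## IV. Proof of Theorem 1

By scaling we take $\sigma^2=1$, so that $\mathbf X$ has covariance $K(\lambda,\mu)$.

### A. Preliminary Results for the Proof of Theorem 1

Both bounds use one Gaussian reference model. Fix $p\ge0$ with $z>0$ and $\eta\ge0$. Let $V^*$, $(Z_k)_{k\le L}$ and $(C_S)_{S\in\mathcal G}$ be independent centered Gaussians with variances $\eta$, $z$ and $p/m$, respectively. Set
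$$A_S=C_S+\frac{rp}{mt}V^*,\qquad B_k=\sum_{S\in\mathcal G_k}A_S,\qquad X_k^*=B_k+\frac ztV^*+Z_k.\tag{3}$$
Since $t=z+rp$, we also have $X_k^*=V^*+\sum_{S\in\mathcal G_k}C_S+Z_k$. The sums over $\mathcal G_k$ in this expression have variance $p$ and pairwise covariance $p(r-1)/(L-1)$. Therefore
$$\operatorname{Cov}(\mathbf X^*|V^*)=K(t,\mu),\qquad \operatorname{Cov}(\mathbf X^*)=K(\lambda_c,\mu).\tag{4}$$
From (3),
$$s:=\operatorname{Var}(V^*|B_k)=\frac{\eta t^2}{t^2+r^2p\eta},\qquad \operatorname{Var}(X_k^*|B_k)=z+\frac{z^2s}{t^2}=D_*(p),\tag{5}$$
and consequently
$$R_*(p)=\frac1r\sum_kI(V^*;B_k)+h(\mathbf X^*|V^*)-\sum_kh(X_k^*|V^*,B_k).\tag{6}$$

Now let $\eta>0$, and put $g=L\eta/\lambda_c\in(0,1)$ and $\nu=(1-g)\eta$. Since $\operatorname{Cov}(V^*,X_k^*)=\eta=g\operatorname{Cov}(\bar X^*,X^*_k)$,
$$V^*=g\bar X^*+N^*,\qquad N^*\sim\mathcal N(0,\nu)\text{ independent of }\mathbf X^*.\tag{7}$$
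We apply the same channel to the actual source block:
$$V=g\bar X+N,\qquad N\sim\mathcal N(0,\nu I_n)\text{ independent of }\mathbf X.\tag{8}$$

Let $W,U_1,\dots,U_L$ be finite-valued functions of the source block, with $W$ a function of each $U_k$. We measure entropies against the reference model by
$$\delta(X_k|U_k)=\tfrac1nh(X_k|U_k)-h(X_k^*|B_k),\qquad \delta(V|W)=\tfrac1nh(V|W)-h(V^*).$$
The quantities $\delta(V|U_k)$, $\delta(X_k,V|U_k)$ and $\delta(\mathbf X,V|W)$ are defined in the same way. In the subtracted term, $U_k$ becomes $B_k$ and $W$ is dropped. All these entropies are finite.

**Theorem 3.** Let $z,\eta>0$ and $b=1-1/r$. There are constants $a>0$ and $\theta\in[0,\frac1r-\frac1L]$, depending only on the reference model, such that for every $n$ and all $W,U_1,\dots,U_L$ as above,
$$\sum_k\big[a\,\delta(X_k|U_k)+b\,\delta(V|U_k)-\delta(X_k,V|U_k)\big]+L\theta\,\delta(V|W)\ge0.\tag{9}$$

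*Proof.* See Appendix A.

**Lemma 4.** Let $\mathbf X$ and finitely many random vectors $A_i$ be jointly Gaussian with nonsingular joint covariance. Attach a set of receivers to each $A_i$, and let $\mathcal I_k$ be the set of indices attached to receiver $k$. Suppose that real numbers $e_i\le d_i$ satisfy
$$\sum_{i\in T}e_i\le h(A_T|\mathbf X)\quad\text{for all }T,\tag{10}$$
$$\sum_{i\in T}d_i\ge h(A_T|A_{\mathcal I_k\setminus T})\quad\text{for all }k\text{ and }T\subseteq\mathcal I_k.\tag{11}$$
Then for every $\epsilon>0$ there is a code that sends a message of rate at most $d_i-e_i+\epsilon$ to the receivers attached to $A_i$, and has distortion at most $\operatorname{Var}(X_k|A_{\mathcal I_k})+\epsilon$ at receiver $k$.

*Proof.* This is a standard binning argument, given in Appendix B.

### B. Lower Bound

Take a code as in Definition 1. Let $W=M_c$, $U_k=(M_c,M_{\mathcal G_k})$ and $U=(M_c,M_{\mathcal G})$. The maximum-entropy bound on the estimation errors gives
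$$n(R_u+\epsilon)\ge\sum_kI(X_k;M_k|U_k)\ge\sum_kh(X_k|U_k)-\frac{nL}2\log2\pi e(\Delta+\epsilon).\tag{12}$$

*Case (a).* We first check that $p$ exists. We have $R_*(0)=0$. As $p$ grows, $\eta$ decreases and vanishes at a point $\bar p>0$, where $t=\lambda_c$ and $z=\bar z$. If $\bar z>0$, then
$$R_*(\bar p)=\tfrac12\log\big(\lambda_c\mu^{L-1}/\bar z^L\big),\tag{13}$$
which exceeds $R_g$ by assumption. If $\bar z\le0$, then $R_*\to\infty$ as $z\downarrow0$. In both situations, continuity gives a solution with $z,\eta>0$.

Fix any such solution and define $V$ by (8). Then
$$
\begin{aligned}
n(R_g+\epsilon)&\ge\frac1r\sum_kH(U_k|W)=\frac1r\sum_k\big[I(U_k;V|W)+H(U_k|W,V)\big]\\
&\ge\frac1r\sum_kI(U_k;V|W)+H(U|W,V)\\
&\ge\frac1r\sum_kI(U_k;V|W)+h(\mathbf X|W,V)-\sum_kh(X_k|U_k,V)\\
&=\Big(\frac Lr-1\Big)h(V|W)+h(\mathbf X,V|W)+\sum_k\big[b\,h(V|U_k)-h(X_k,V|U_k)\big].
\end{aligned}\tag{14}
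$$
The first inequality holds because each group message occurs in exactly $r$ of the $U_k$. For the same reason, Shearer's inequality [15] gives $\sum_kH(U_k|W,V)\ge rH(U|W,V)$, which is the second. The third uses $H(U|W,V)\ge I(\mathbf X;U|W,V)$ and $h(\mathbf X|U,V)\le\sum_kh(X_k|U_k,V)$.

By (6), the counterpart of the last line in the reference model equals $R_*(p)=R_g$. Divide (14) by $n$, subtract this value and apply Theorem 3:
$$\epsilon\ge\Big(\frac Lr-1-L\theta\Big)\delta(V|W)+\delta(\mathbf X,V|W)-a\sum_k\delta(X_k|U_k).\tag{15}$$

We bound the first two terms using $H(W)\le n(R_c+\epsilon)$. By (4), $\frac1nh(\mathbf X|W)\ge h(\mathbf X^*)-\epsilon$. With (7) and (8), this gives $\delta(\mathbf X,V|W)\ge-\epsilon$.

Similarly, $\frac1nh(\bar X|W)\ge\frac12\log(2\pi e\lambda_c/L)-\epsilon$. The conditional entropy power inequality [16] and the identity $g^2\lambda_c/L=g\eta$ yield
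$$e^{2h(V|W)/n}\ge e^{2h(g\bar X|W)/n}+2\pi e\nu\ge2\pi e\,\eta\,(ge^{-2\epsilon}+1-g).$$
Hence $\delta(V|W)\ge-\epsilon$.

The coefficient of $\delta(V|W)$ in (15) lies in $[0,L]$, so $a\sum_k\delta(X_k|U_k)\ge-(L+2)\epsilon$. Insert this in (12), use (5), and let $\epsilon\to0$. We obtain $\Delta\ge D_*(p)e^{-2R_u/L}$.

*Case (b).* We use the entropy form of the geometric Brascamp-Lieb inequality [13]. If unit vectors $u_i$ and weights $c_i\ge0$ satisfy $\sum_ic_iu_iu_i^T=I$, then
$$h(\mathbf Y)\le\sum_ic_ih(u_i^T\mathbf Y)$$
for every $\mathbf Y$ with finite second moment and finite entropy. Applied to each letter given $U$ and all earlier letters, the inequality extends to blocks conditioned on $U$.

Let $K'=K(\lambda,\mu')$. Its diagonal entries equal $v=(\lambda+(L-1)\mu')/L$. Take $\mathbf Y=K'^{-1/2}\mathbf X$ and $u_0=\mathbf 1/\sqrt L$, and let $u_k$ be the $k$-th column of $K'^{1/2}/\sqrt v$. Then
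$$\frac v{\mu'}\sum_{k=1}^Lu_ku_k^T+\Big(1-\frac\lambda{\mu'}\Big)u_0u_0^T=I,$$
with positive weights that sum to $L$.

We have $h(\mathbf Y|U)\ge h(\mathbf Y)-H(U)\ge\frac{nL}2\log2\pi e-2n\epsilon$. Also, $u_0^T\mathbf Y$ is standard Gaussian, so $h(u_0^T\mathbf Y|U)\le\frac n2\log2\pi e$. Since $u_k^T\mathbf Y=X_k/\sqrt v$, the inequality gives
$$\sum_kh(X_k|U_k)\ge\sum_kh(X_k|U)\ge\frac{nL}2\log(2\pi ev)-\frac{2n\epsilon\mu'}{v}.$$
By (12), $\Delta\ge ve^{-2R_u/L}$.

*Case (c).* All reconstructions are functions of the messages, so
$$n(R_c+R_g+R_u+3\epsilon)\ge I(\mathbf X;\hat{\mathbf X})\ge\frac n2\log\frac{\lambda\mu^{L-1}}{(\Delta+\epsilon)^L}.$$
Letting $\epsilon\to0$ gives the bound.

### C. Upper Bound

We apply Lemma 4 to three layers of variables.

- A common variable $A_0$ is attached to all receivers. It has $d_0=h(A_0)$ and $e_0=h(A_0|\mathbf X)$, so its rate is $I(\mathbf X;A_0)$.
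- The group variables, independent of $A_0$, are specified below. Write $A^{(k)}$ for those attached to receiver $k$.
- A private variable $Q_k$ equals $X_k$ plus independent Gaussian noise. It has $d=h(Q_k|A_0,A^{(k)})$ and $e=h(Q_k|\mathbf X)$. The noise variance is chosen so that its rate $I(X_k;Q_k|A_0,A^{(k)})$ equals $R_u/L$.

Layers of rate zero are omitted. The resulting distortion at receiver $k$ is
$$\operatorname{Var}(X_k|A_0,A^{(k)})\,e^{-2R_u/L}.\tag{16}$$

Order the variables layer by layer. By the chain rule, (10) holds if each $e_i$ is at most the entropy of its variable given $\mathbf X$ and all earlier variables. Also by the chain rule, (11) holds if it holds for the group layer on its own. So only the group layer needs to be checked.

*Case (a).* Let $A_0\sim\mathcal N(0,(\lambda-\lambda_c)/L)$ be independent of the reference model, and put $\mathbf X=A_0\mathbf 1+\mathbf X^*$. By (4), $\mathbf X$ has the law of the source and $I(\mathbf X;A_0)=R_c$. Attach $A_S$ from (3) to the group $S$, and set
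$$d_S=\tfrac1mh(A_{\mathcal G_k}),\qquad e_S=h\big(A_S\,\big|\,\mathbf X,A_0,V^*,(A_{S'})_{S'<S}\big).$$
The value $d_S$ does not depend on $k$, and $e_S$ meets the requirement for (10).

Given $V^*$, the $A_S$ are independent and identically distributed. Hence $d_S\ge h(A_S|V^*)\ge e_S$. They are also exchangeable, so the $m$ terms in the chain rule for $h(A_{\mathcal G_k})$ are nonincreasing. The entropy $h(A_T|A_{\mathcal G_k\setminus T})$ is the sum of the last $|T|$ terms, which proves (11).

Since $|\mathcal G|/m=L/r$, and $B_k$ is a sufficient statistic of $A_{\mathcal G_k}$ for $V^*$,
$$\sum_S(d_S-e_S)=\frac Lr h(A_{\mathcal G_k})-h(A_{\mathcal G}|\mathbf X^*,V^*)=\frac LrI(V^*;B_k)+I(\mathbf X^*;A_{\mathcal G}|V^*).$$
This equals $R_*(p)=R_g$ by (6), because $h(\mathbf X^*|A_{\mathcal G},V^*)=\sum_kh(Z_k)$. By (5), the distortion (16) is at most $D_*(p)e^{-2R_u/L}$.

*Case (c) with $\rho\ge0$.* If $\lambda_c>\mu$, then $\bar z>0$, and $R_g\ge R_*(\bar p)$ by (13). If $\lambda_c\le\mu$, use only $\frac12\log(\lambda/\mu)$ of the common rate, which makes $\lambda_c=\bar z=\mu$ and $\bar p=0$.

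In both situations, use the preceding construction with $p=\bar p$, so that $\eta=0$ and $D_*=\bar z$. The first two layers consume total rate $\frac12\log(\lambda\mu^{L-1}/\bar z^L)$. A shared channel can carry private messages, so all remaining rate goes to the private layer. Then (16) gives the formula in (c).

*Cases (b) and (c) with $\rho<0$.* Put
$$\mu_1=\max\{\mu e^{-2R_c/(L-1)},\lambda\},\qquad \mu_2=\max\{\mu',\lambda\}.$$
Take independent centered Gaussians $A_0$, $(A_{kl})_{k<l}$ and $\mathbf Z$. Here $A_0$ takes values in $\mathbf 1^\perp$ and has covariance $K(0,\mu-\mu_1)$, each $A_{kl}$ has variance $(\mu_1-\mu_2)/L$, and $\mathbf Z$ has covariance $K(\lambda,\mu_2)$. Set
$$X_k=(A_0)_k+\sum_{l>k}A_{kl}-\sum_{l<k}A_{lk}+Z_k.$$
The pair variables contribute covariance $K(0,\mu_1-\mu_2)$, so $\mathbf X$ has the law of the source. In Lemma 4, regard $A_0$ as an $(L-1)$-dimensional vector.

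Attach $A_{kl}$ to a group containing $k$ and $l$. Let $d_{kl}=h(A_{kl})$, and let $e_{kl}$ be the entropy of $A_{kl}$ given $\mathbf X$ and all earlier variables. The hypotheses of Lemma 4 are then immediate. The common and group layers use the rates
$$\tfrac{L-1}2\log(\mu/\mu_1)\le R_c,\qquad \tfrac{L-1}2\log(\mu_1/\mu_2)\le R_g.$$
The conditional variance in (16) is $\operatorname{Var}(Z_k)=(\lambda+(L-1)\mu_2)/L$. This proves (b). In case (c) we have $\mu_2=\lambda$, and giving the unused rate to the private layer yields the stated formula. ∎

## V. Conclusion and Discussion

For equicorrelated Gaussian sources and equal mean-squared errors, we have determined the trade-off between the common rate, the group sum-rate for one group size, and the private sum-rate. The theorem does not describe the rates of individual channels within a class, nor general covariance matrices. For $\rho>0$ and $L\ge4$, it also leaves open the trade-off in which several intermediate group sizes have separate budgets.

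## Appendix A: Proof of Theorem 3

We move the source continuously to the reference model and show that the left side of (9) never increases along the way.

### A. The constants

Define
$$c=1+\frac t{r\eta},\qquad a=D_*(p)\Big(\frac1z-\frac1{ct}\Big),\qquad \beta=\frac tr-\frac tL,\qquad \theta=\frac{\beta^2}{ct\eta}.$$
Since $ct>t\ge z$, we have $a>0$. Since $c\eta>t/r$, we have $0\le\theta\le r(\frac1r-\frac1L)^2\le\frac1r-\frac1L$. From $\eta/g=\lambda_c/L=\eta+t/L$ we obtain
$$\frac\nu g=\frac tL,\qquad c=\frac1g+\frac\beta\eta.\tag{17}$$

Let $\Sigma$ be the covariance of $(X_k^*,V^*)$ given $B_k$. Then $\Sigma_{11}=D_*(p)$ and $\Sigma_{22}=s$. By (3), the quadratic form of $\Sigma^{-1}$ is the left side of
$$\frac{(x-zy/t)^2}z+\frac{y^2}s=\frac{a\,x^2}{\Sigma_{11}}+\frac{b\,y^2}{\Sigma_{22}}+\frac{(x-cy)^2}{ct}.\tag{18}$$
To verify (18), compare coefficients. Those of $x^2$ agree by the definition of $a$. Those of $xy$ both equal $-2/t$. Those of $y^2$ agree because
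$$\frac z{t^2}+\frac1{rs}=\frac{z+rp}{t^2}+\frac1{r\eta}=\frac ct.$$

Let $(w_1,w_2)^T=\Sigma(1,-c)^T$ and $q=w_1-cw_2$. The variable $X_k^*-cV^*$ is independent of $B_k$, since their covariance is $p+\frac{rp}t\eta(1-c)=0$. Therefore
$$q=\operatorname{Var}(X_k^*-cV^*),\qquad w_2=\operatorname{Cov}(V^*,X_k^*-cV^*)=-\frac tr.\tag{19}$$
Taking the expectation of (18) under $\mathcal N(0,\Sigma)$ gives
$$2=a+b+\frac q{ct}.\tag{20}$$

### B. The interpolation

Take $n$ independent copies of the reference model, independent of $(\mathbf X,N)$. For $\tau\in[0,1]$, let
$$(\mathbf X^\tau,V^\tau,N^\tau)=\sqrt{1-\tau}\,(\mathbf X,V,N)+\sqrt\tau\,(\mathbf X^*,V^*,N^*),\qquad \tilde U_k=(U_k,B_k).$$
By (7) and (8),
$$V^\tau=g\bar X^\tau+N^\tau,\qquad N^\tau\sim\mathcal N(0,\nu I_n)\text{ independent of }(\mathbf X^\tau,W).\tag{21}$$
Let $F(\tau)$ be the left side of (9) with $(X_k,V,U_k)$ replaced by $(X_k^\tau,V^\tau,\tilde U_k)$. Then $F(0)$ is the left side of (9), and $F(1)=0$.

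The function $F$ is continuous on $[0,1]$. At the endpoints, lower semicontinuity of each entropy holds because adding an independent vector cannot decrease entropy. Upper semicontinuity follows from weak convergence together with convergence of second moments. It therefore suffices to prove that $F'\le0$ on $(0,1)$.

Fix $\tau\in(0,1)$, and write $\langle Y,Y'\rangle=\frac1n\mathbb E[Y^TY']$, with norm $\|\cdot\|$. Let $\xi_k$ and $\zeta_k$ be the two blocks of the score (the gradient of the log-density) of $(X_k^\tau,V^\tau)$ given $\tilde U_k$. Let $\phi$ be the score of $V^\tau$ given $W$, and put $J=\|\phi\|^2$.

These conditional laws are nondegenerate Gaussian convolutions of laws with finite second moments. Their scores are thus square integrable and satisfy the usual identities:
$$\mathbb E[\xi_k|V^\tau,\tilde U_k]=0,\qquad \mathbb E[\zeta_k|X_k^\tau,\tilde U_k]=0,\qquad \langle\xi_k,X_k^\tau\rangle=\langle\zeta_k,V^\tau\rangle=-1,\tag{22}$$
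$$\phi=\mathbb E[\zeta_k|V^\tau,W]=-\tfrac1\nu\,\mathbb E[N^\tau|V^\tau,W].\tag{23}$$
The first equality in (23) uses that $W$ is a function of $\tilde U_k$. The second uses (21). The marginal scores of $X_k^\tau$ and of $V^\tau$ given $\tilde U_k$ are
$$\hat\xi_k=\mathbb E[\xi_k|X_k^\tau,\tilde U_k],\qquad \hat\zeta_k=\mathbb E[\zeta_k|V^\tau,\tilde U_k].$$

Given $B_k$, the block $(X_k^*,V^*)$ is a known shift of Gaussian noise with covariance $\Sigma\otimes I_n$. De Bruijn's identity therefore gives
$$2(1-\tau)F'(\tau)=\sum_k\big[a\Sigma_{11}\|\hat\xi_k\|^2+b\Sigma_{22}\|\hat\zeta_k\|^2-T_k+2-a-b\big]+L\theta(\eta J-1),$$
where $T_k=\Sigma_{11}\|\xi_k\|^2+2\Sigma_{12}\langle\xi_k,\zeta_k\rangle+\Sigma_{22}\|\zeta_k\|^2$.

Put $\psi_k=w_1\xi_k+w_2\zeta_k$. Evaluating (18) letter by letter at $(x,y)^T=\Sigma(\xi_k,\zeta_k)^T$ gives
$$T_k=a\Sigma_{11}\Big\|\xi_k+\frac{\Sigma_{12}}{\Sigma_{11}}\zeta_k\Big\|^2+b\Sigma_{22}\Big\|\zeta_k+\frac{\Sigma_{12}}{\Sigma_{22}}\xi_k\Big\|^2+\frac{\|\psi_k\|^2}{ct}.$$
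By (22), $\hat\xi_k$ and $\hat\zeta_k$ are conditional expectations of the vectors inside the first two norms. Jensen's inequality and (20) now yield
$$2(1-\tau)F'(\tau)\le\frac1{ct}\sum_k\big(q-\|\psi_k\|^2\big)+L\theta(\eta J-1).\tag{24}$$

### C. Coupling the two levels of conditioning

We test $\psi_k$ against
$$f_k=X_k^\tau-\frac{V^\tau}g+\beta\phi=\big(X_k^\tau-\bar X^\tau\big)+\Big(\beta\phi-\frac{N^\tau}g\Big).$$
By (22) and (23), $\langle\xi_k,f_k\rangle=-1$ and $\langle\zeta_k,f_k\rangle=1/g+\beta J$. With (17) and (19), this gives
$$\langle\psi_k,f_k\rangle=-q-\frac{\beta t}r\Big(J-\frac1\eta\Big).\tag{25}$$

The vectors $X_k^\tau-\bar X^\tau$ sum to zero. Each has squared norm $\mu(L-1)/L$, because the covariances of $\mathbf X$ and $\mathbf X^*$ agree on $\mathbf 1^\perp$. Also, $\langle N^\tau,\phi\rangle=-\nu J$ by (23). Hence
$$\frac1L\sum_k\|f_k\|^2=\frac{\mu(L-1)}L+\frac\nu{g^2}+\Big(\beta^2+\frac{2\beta\nu}g\Big)J.$$
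By (7) and (17), $X_k^*-cV^*=(X_k^*-\bar X^*)-N^*/g-\beta V^*/\eta$. Its variance $q$ is therefore the same expression with $1/\eta$ in place of $J$. Using $\nu/g=t/L$, we get
$$\frac1L\sum_k\|f_k\|^2=q+\Big(\beta^2+\frac{2\beta t}L\Big)\Big(J-\frac1\eta\Big).\tag{26}$$

Finally, $-\|\psi_k\|^2\le2\langle\psi_k,f_k\rangle+\|f_k\|^2$. By (25) and (26),
$$\frac1L\sum_k\big(q-\|\psi_k\|^2\big)\le\Big(\beta^2-\frac{2\beta t}r+\frac{2\beta t}L\Big)\Big(J-\frac1\eta\Big)=-\beta^2\Big(J-\frac1\eta\Big)=-ct\,\theta(\eta J-1).$$
Substituting in (24) gives $F'(\tau)\le0$. Thus $F(0)\ge F(1)=0$. ∎

## Appendix B: Proof of Lemma 4

We use two facts about independent uniform random binning of finite-alphabet memoryless sequences $Y_i^n$ at rates $\kappa_i$. Both concern averages over the binning, as $n\to\infty$.

- If $\sum_{i\in T}\kappa_i<H(Y_T|Y_0)$ for all nonempty $T$, then the bin indices become uniform and independent of $Y_0^n$ in total variation [17, Theorem 1].
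- If $\sum_{i\in T}\kappa_i>H(Y_T|Y_{\mathcal I\setminus T})$ for all nonempty $T\subseteq\mathcal I$, then $Y_{\mathcal I}^n$ can be recovered from its bin indices with vanishing error probability. This is the Slepian-Wolf theorem [16].

Quantize $\mathbf X$ and each $A_i$ along refining finite partitions that generate the Borel sets, so that $[\mathbf X]\to\mathbf X$ and $[A_i]\to A_i$ in mean square. The quantities
$$\sum_{i\in T}H([A_i])-H\big([A]_T\,\big|\,[\mathbf X]\big),\qquad \sum_{i\in T}H([A_i])-H\big([A]_T\,\big|\,[A]_{\mathcal I_k\setminus T}\big)$$
are relative entropies restricted to these partitions. They therefore converge to the corresponding expressions in differential entropies. Put
$$\tilde e_i=e_i+H([A_i])-h(A_i)-\epsilon/3,\qquad \tilde d_i=d_i+H([A_i])-h(A_i)+\epsilon/3.$$
For a fine enough quantization these numbers are positive, and the discrete versions of (10) and (11) hold strictly for nonempty $T$.

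Give each sequence $[A_i]^n$ two independent bin indices: $F_i$ of rate $\tilde e_i$, and $M_i$ of rate $\tilde d_i-\tilde e_i$. Receiver $k$ decodes $[A]_{\mathcal I_k}^n$ from $(F_i,M_i)_{i\in\mathcal I_k}$. It then applies, letter by letter, the linear map that defines $\mathbb E[X_k|A_{\mathcal I_k}]$.

Call it a failure if some receiver decodes wrongly, or if its empirical squared error against $[X_k]^n$ exceeds the single-letter mean by more than $\epsilon/3$. By the two facts and the law of large numbers, there are fixed binnings with two properties. The failure probability vanishes, and $F=(F_i)$ becomes uniform and independent of $[\mathbf X]^n$ in total variation.

Now draw $F$ uniformly and independently of the source. Let the encoder sample the sequences $[A_i]^n$ from their conditional law given $([\mathbf X]^n,F)$, arbitrarily where this law is undefined, and send the $M_i$. The joint law changes by a vanishing amount in total variation, so the failure probability still vanishes. Fix values of $F$ and of the encoder's randomness for which the failure probability is at most its average. This gives a deterministic code.

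The alphabets are finite, so failures contribute a vanishing amount of distortion. The triangle inequality in mean square transfers the bound from $[X_k]$ to $X_k$. For a fine enough quantization and large $n$, the distortion is at most $\operatorname{Var}(X_k|A_{\mathcal I_k})+\epsilon$. ∎

## Appendix C: Proof of Corollary 2

We first show that in case (a), the distortion strictly exceeds the expression in (c). Put $\omega=t^2+r^2p\eta$. By (2), the logarithm of their ratio, multiplied by $L$, is
$$L\log\Big(1+\frac{z\eta}\omega\Big)+\frac Lr\log\frac\omega{t^2}-\log\Big(1+\frac{L\eta}t\Big)>\frac Lr\log\Big(1+\frac{r\eta}t\Big)-\log\Big(1+\frac{L\eta}t\Big)\ge0.$$
Both steps use Bernoulli's inequality, and the first also uses $\omega+rz\eta=t^2+rt\eta$. Thus a triple with the stated total rate attains $\Delta$ exactly when it falls in case (c).

Fix $R_c$ with $\lambda_c\ge\mu$. Moving private rate to the group channels never hurts, so we may take $R_u=0$. Then $(\lambda_c\mu^{L-1}e^{-2R_g})^{1/L}=\Delta$, and case (c) holds exactly when
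$$\Delta\le\bar z=\mu-\frac{\lambda_c-\mu}{\gamma-1}.$$
This is equivalent to $\lambda e^{-2R_c}\le\Delta+\gamma(\mu-\Delta)$. The right side is at least $\mu$, so the smallest such $R_c\ge0$ does satisfy $\lambda_c\ge\mu$, and it is the stated value. ∎
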